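# Sampled Futures: How Much Predictive Information Survives One Draw from a JEPA Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

DT-JEPA conditions a Decision Transformer on one latent drawn from a diagonal Gaussian predictor, on the grounds that a good condition is informative about the future. Its variational bound $B$, however, concerns the history representation and not the sampled latent. We determine how much of $B$ survives sampling. For arbitrary data and any diagonal Gaussian predictor in dimension $d$, however misspecified, one sample carries at least $B-d\log(1+B/d)-d$ nats about the future. The logarithmic loss is necessary, and we find the exact additive constant as $B/d\to\infty$. Every positive $B$ certifies a positive amount of information, and for calibrated predictors the worst case has order $\min\{B,B^2/d\}$. These guarantees depend on diagonality. A calibrated full-covariance predictor can have arbitrarily large $B$ while its sample carries $O(1/d)$ nats. For such predictors, $d-1$ samples may retain only a bounded amount, whereas $d$ samples retain $B-\log(1+B)-O_d(1)$.

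## 1 Introduction

Probabilistic joint-embedding predictive architectures (JEPAs) fit a distribution over the embedding of the future, given an embedding of the past (Huang, 2026; Ni et al., 2026). In DT-JEPA (Ni et al., 2026), one draw from this distribution replaces the return-to-go as the condition of a Decision Transformer. The stated motivation is that a condition should have large mutual information with the future trajectory.

The available theory stops one step short of this goal. Theorem 1 of Ni et al., an instance of the bound of Barber and Agakov (2003), controls the information in the *history representation*. The sampled latent is a noisy function of that representation, so data processing runs in the wrong direction. Classical results bound the loss when the predictor is correct and its variance is constant. In DT-JEPA the predictor need not be correct, and its variance changes with the history. A single draw does not reveal that variance. We therefore ask: *does a good value of the variational objective force one sampled future to be informative about the real one?*

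For the diagonal predictor of DT-JEPA the answer is yes. We show that 1) the objective certifies the information in the sample up to a logarithmic loss per coordinate, with no calibration assumption; 2) this loss is asymptotically exact, including its additive constant; 3) weak signals survive, at a quadratic rate for calibrated predictors; and 4) with full covariance the guarantee fails, and exactly $d$ samples are needed to restore it in the calibrated case.

## 2 Preliminaries

### 2.1 Probabilistic Future Prediction

Let $H$ be the history representation. Let $F\in\mathbb R^d$ be the target representation, a function of the future trajectory $\tau_{\ge t}$. The predictor and its sample are
$$
q(\cdot\mid H)=\mathcal N\big(\mu(H),\operatorname{diag}(\sigma(H)^2)\big),\qquad \hat F=\mu+\sigma\odot Z,
$$
where $\sigma_i>0$ and $Z\sim\mathcal N(0,I_d)$ is independent of the data.

A *model* is a joint law of $(H,F)$ together with measurable maps $\mu,\sigma$. We assume only that $F$ has a density $p$ and that the log-ratios $\iota_i=\log[q_i(F_i\mid H)/p(F_i\mid F_{<i})]$ are integrable. A model is *scalar* if $d=1$. It is *calibrated* if $q(\cdot\mid H)$ is the conditional law of $F$.

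### 2.2 Certified and Retained Information

Logarithms are natural and $h$ is differential entropy. Define
$$
B=\mathbb E\log\frac{q(F\mid H)}{p(F)},\qquad R=I(F;\hat F).
$$
When $h(F)$ is finite, $B=h(F)-\mathcal L_{\rm JEPA}$, where $\mathcal L_{\rm JEPA}$ is the negative log-likelihood loss. This is the lower bound of Ni et al. In a calibrated model, $B=I(H;F)$. Data processing gives $I(\hat F;\tau_{\ge t})\ge R$.

The worst-case retention per coordinate is
$$
\Psi_d(b)=\inf\{R/d:\ \text{models in dimension } d \text{ with } B=db\}.
$$
We write $\Psi_d^{\rm cal}$ for the infimum over calibrated models.

## 3 Method

### 3.1 Motivation

For a calibrated predictor with constant covariance, $h(F\mid\hat F)\le h(F-\hat F)$ gives the classical bound
$$
R\ge B-\tfrac d2\log2. \tag{1}
$$
With a learned variance, $F-\hat F$ is spread over many scales, and the same argument loses an uncontrolled amount.

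Our idea is to measure the error in units of $1/\hat p(\hat F)$, where $\hat p$ is the marginal density of the sample. Informally, a coordinate carrying $b$ nats has about $b$ relevant scales in these units, and identifying the right one costs $\log b$. The proof implements this with a kernel inequality that holds for any two marginal densities. This is why calibration is unnecessary.

### 3.2 A Certificate for the Sampled Future

**Theorem 1.** *Every model with $B\ge0$ satisfies*
$$
I(\hat F;\tau_{\ge t})\ \ge\ R\ \ge\ B-d\log\Big(1+\frac Bd\Big)-d. \tag{2}
$$

The proof is in Appendix B.1. Neither the range of the variances nor the quality of the Gaussian fit appears in (2), except through $B$. The next result identifies the exact asymptotic loss. Let $\gamma_E$ be Euler's constant.

**Theorem 2.** *As $b\to\infty$, uniformly in $d$,*
$$
\Psi_d(b)=b-\log b-\kappa+O\Big(\frac{\log b}{b}\Big),\qquad
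\Psi_d^{\rm cal}(b)=b-\log b-\kappa_{\rm cal}+O\Big(\frac{\log b}{b}\Big),
$$
*where*
$$
\kappa=1-\tfrac12(\gamma_E+\log\pi)\approx0.139,\qquad \kappa_{\rm cal}=\kappa-\tfrac12(1-\log2)\approx-0.014.
$$

The proof is in Appendix B.2.

### 3.3 Weak Predictive Signals

Inequality (2) is vacuous below about $2.15$ nats per coordinate. A different argument covers every positive value.

**Theorem 3.** *There are absolute constants $c>0$ and $k\ge2$ such that, for all $d\ge1$ and $b>0$,*
$$
\Psi_d(b)\ge c\min\{b,b^k\},\qquad
c\min\{b,b^2\}\le\Psi^{\rm cal}_d(b)\le\min\{b,2b^2\}.
$$

The proof is in Appendix B.3.

### 3.4 Full-Covariance Predictors

Now allow $q(\cdot\mid H)=\mathcal N(\mu(H),\Sigma(H))$ with any positive definite $\Sigma$. Let $\hat F^{1},\hat F^{2},\dots$ be conditionally independent samples.

**Theorem 4.** *Let $d\ge2$, and consider calibrated full-covariance models with $B=I(H;F)<\infty$.*

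*(a) For every $B>0$ there is such a model with*
$$
I(F;\hat F^{1},\dots,\hat F^{m})\le\frac{9m(m+1)}{4(d-m)}\qquad\text{for all }1\le m<d.
$$
*Its covariance is a rank-one perturbation of the identity.*

*(b) There is a constant $C_d$, depending only on $d$, such that every such model satisfies*
$$
I(F;\hat F^{1},\dots,\hat F^{d})\ge B-\log(1+B)-C_d.
$$

The proof is in Appendix B.4.

## 4 Consequences for Future Conditioning

We evaluate the theorems at $d=64$, the latent dimension of DT-JEPA. No experiments are involved.

**RQ1: Does the objective certify the condition?** Yes. If $B=320$, the sample carries at least $141$ nats about the future. If $B=640$, it carries at least $422$.

**RQ2: Can sampling remove most of the information?** Yes, when a weak signal is spread over many coordinates. A calibrated model with $B=2$ can have $R\le0.125$.

**RQ3: Does a richer covariance preserve the guarantee?** No. A calibrated full-covariance model can have $B=640$, or any larger value, while its sample carries less than $0.072$ nats about $F$.

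These statements concern unconditional information, the criterion proposed by Ni et al. Given the whole history, $\hat F$ is independent of the future, and we make no claim about policy returns.

## 5 Conclusion

A diagonal Gaussian predictor passes its variational guarantee on to a single sample, and we have determined the asymptotic cost exactly. A full-covariance predictor can require $d$ samples. We have not determined the best exponent $k$ for misspecified models at small $b$. Theorem 3 shows that it is finite and at least $2$.

## Appendix A: Related Work

### A.1 Information in Predictors and Their Samples

Huang (2026) and Ni et al. (2026) analyze the representations learned by probabilistic JEPAs. Our results concern the subsequent sampling step. For squared error, posterior sampling costs a factor of two (Blau and Michaeli, 2018), and (1) is the information analogue.

In a calibrated model, $B-R=I(F;H\mid\hat F)$ is the Bayes Kullback–Leibler risk of predicting one draw from another. The constant in (1) is the minimax risk for known variance (Liang and Barron, 2004; George et al., 2006). For unknown location and scale, the minimax rule of Liang and Barron needs two conditioning observations. Theorem 2 gives the worst Bayes risk with one observation, over all priors of given information, up to a vanishing error per coordinate.

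Cademartori (2023) studies the same two informations, bounding the first from above and the conditional one from below through Fisher information. Our bounds go in the other direction and need no regularity of the prior. Li and El Gamal (2016) construct a latent variable whose entropy is within a constant of the mutual information of a log-concave pair. Here the latent variable is given and the mixture need not be log-concave.

### A.2 Techniques

Lemma 2 is an elementary relative of the Hardy–Littlewood–Sobolev inequality (see Lieb, 1983). Passing from such inequalities to entropy bounds by duality is standard (Carlen and Cordero-Erausquin, 2009), as is chain-rule tensorization. The use of a Gamma weight with small shape parameter to handle an unknown scale follows Lapidoth and Moser (2003).

## Appendix B: Proofs

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\psi$ for the digamma function. The letters $c,C$ denote positive absolute constants that may change from line to line. In a scalar model put
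$$
z=(F-\mu)/\sigma,\qquad \iota=\log[q(F\mid H)/p(F)].
$$

### B.1 Proof of Theorem 1

**Lemma 1.** *Let $g:\mathbb R\to\mathbb R$ be convex. If $R\ge g(B)$ for all scalar models, then $R\ge d\,g(B/d)$ for all models. The same holds within the calibrated class.*

*Proof.* Given $F_{<i}$, the triple $(H,F_i,\hat F_i)$ is a scalar model with objective $\mathbb E[\iota_i\mid F_{<i}]$. If the original model is calibrated, its coordinates are independent given $H$, so this scalar model is calibrated too. The chain rule and Jensen's inequality give
$$
R\ge\sum_iI(F_i;\hat F_i\mid F_{<i})\ge\sum_i\mathbb E\,g\big(\mathbb E[\iota_i\mid F_{<i}]\big)\ge d\,g(B/d).\qquad\square
$$

**Lemma 2.** *Let $X,Y$ be independent real variables with densities $p,\hat p$. Put $u=|X-Y|\,p(X)$ and $v=|X-Y|\,\hat p(Y)$. For $0<\epsilon<1$,*
$$
\mathbb E\big[u^{-(1-\epsilon)}e^{-\epsilon v}\big]\le K_\epsilon:=1+2\epsilon^{-1-\epsilon}.
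$$

*Proof.* For any measurable $w\ge0$,
$$
\mathbb E\frac{w(v)}u\le\int\hat p(y)\int\frac{w(|x-y|\hat p(y))}{|x-y|}\,dx\,dy=2\int_0^\infty w(t)\frac{dt}t.
$$
The same bound holds with $u$ and $v$ exchanged. Weighted AM–GM gives
$$
u^{-(1-\epsilon)}=\Big(\frac{v^\epsilon}u\Big)^{\frac1{1+\epsilon}}\Big(\frac{u^\epsilon}v\Big)^{\frac\epsilon{1+\epsilon}}\le\frac1{1+\epsilon}\frac{v^\epsilon}u+\frac\epsilon{1+\epsilon}\frac{u^\epsilon}v.
$$
Use this when $u\le1$, and use $u^{-(1-\epsilon)}\le1$ otherwise. Then
$$
u^{-(1-\epsilon)}e^{-\epsilon v}\le1+\frac1{1+\epsilon}\frac{v^\epsilon e^{-\epsilon v}}u+\frac\epsilon{1+\epsilon}\frac{u^\epsilon\mathbf 1_{u\le1}}v.
$$
The expectation is at most $1+(2\Gamma(\epsilon)\epsilon^{-\epsilon}+2)/(1+\epsilon)$. Since $\Gamma(\epsilon)\le1/\epsilon$ and $1\le\epsilon^{-\epsilon}$, this is at most $K_\epsilon$. $\square$

**Lemma 3.** *For $z\in\mathbb R$, let $\ell(z)=z^2/2-\mathbb E\log|z-Z|+\mathbb E\log|Z|$. Then*
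$$
\ell(z)\ge\tfrac23\big(z^2/2-1+e^{-z^2/2}\big)\ge0,\qquad \varphi(1)+\varphi(0)|z|\le0.641+2\ell(z).
$$

*Proof.* The variable $(z-Z)^2$ has law $\chi^2_{1+2N}$ with $N\sim\operatorname{Poisson}(z^2/2)$. Also $\mathbb E\log\chi^2_j=\log2+\psi(j/2)$ and $\psi(x+1)=\psi(x)+1/x$. Hence
$$
\ell(z)=\mathbb E\sum_{j=0}^{N-1}\Big(1-\frac1{2j+1}\Big)\ge\tfrac23\,\mathbb E(N-1)_+,
$$
which is the first claim.

For $|z|\le1$, the second claim follows from $\varphi(1)+\varphi(0)<0.641$. For $|z|\ge1$, twice the lower bound on $\ell$ has derivative $\frac43|z|(1-e^{-z^2/2})>0.52>\varphi(0)$ in $|z|$. So the inequality persists. $\square$

**The scalar inequality.** Recall that $\mathbb E\log|Z|=-(\gamma_E+\log2)/2$, and set
$$
c_0=\tfrac12\log2\pi-\mathbb E\log|Z|=\tfrac12(\gamma_E+\log4\pi)=1.5541\ldots
$$
Then $\kappa=1+\log2-c_0$. We claim that every scalar model satisfies, for $0<\epsilon<1/3$,
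$$
R\ge(1-\epsilon)(B+c_0)+(1-3\epsilon)\,\mathbb E\ell(z)-0.641\epsilon-\log K_\epsilon. \tag{3}
$$

Assume $R<\infty$. Let $\hat p$ be the density of $\hat F$. Evaluate $u,v$ at the dependent pair $(F,\hat F)$, and put $\Lambda=-(1-\epsilon)\log u-\epsilon v$. The Donsker–Varadhan inequality states that $\mathbb E_P\Lambda\le D_{\rm KL}(P\Vert P')+\log\mathbb E_{P'}e^\Lambda$. Take $P$ to be the joint law and $P'$ the product of the marginals. Lemma 2 gives
$$
\mathbb E\Lambda\le R+\log K_\epsilon.
$$
The same inequality applied to $\Lambda_+$ shows $\mathbb E\Lambda_+<\infty$, so we may compute $\mathbb E\Lambda$ by conditioning.

Since $|F-\hat F|=\sigma|z-Z|$,
$$
\mathbb E[-\log u\mid H,F]=\iota+c_0+\ell(z).
$$
Since $\hat p$ integrates to one,
$$
\mathbb E[v\mid H,F]=\int\hat p(y)\frac{|F-y|}\sigma\,\varphi\Big(\frac{y-\mu}\sigma\Big)dy\le\sup_t|z-t|\varphi(t)\le\varphi(1)+\varphi(0)|z|.
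$$
Lemma 3 now gives (3).

**Choice of $\epsilon$.** Put $\bar\ell=0$ for general models. In calibrated models $z$ is standard normal, so $\mathbb E\ell(z)=\frac12(1-\log2)$; let $\bar\ell$ be this value for that class. With $\bar\ell$ in place of $\mathbb E\ell(z)$, the right side of (3) is affine in $B$, so Lemma 1 applies.

For $b=B/d>2$ take $\epsilon=1/(1+b)$. Using $(1-\epsilon)b=b-1+\epsilon$ and $c_0+0.641-1<1.2$, we obtain
$$
\frac Rd\ge b-\log(1+b)-\kappa+(1-3\epsilon)\bar\ell-\rho(\epsilon), \tag{4}
$$
where $\rho(\epsilon)=1.2\epsilon+\log(\epsilon^{-\epsilon}+\epsilon/2)$.

The function $\rho$ increases on $(0,1/3)$, and $\kappa+\rho(0.32)<0.140+0.855<1$. This proves (2) for $b\ge2.125$. For $0\le b\le2.125$ we have $b-\log(1+b)<0.99$, so (2) follows from $R\ge0$. $\square$

### B.2 Proof of Theorem 2

Both lower bounds follow from (4), since $\rho(\epsilon)=O(\epsilon\log(1/\epsilon))$. For the upper bounds it suffices to construct scalar models and take $d$ independent copies.

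Let $T$ be exponential with mean $\theta$, and set $\sigma=e^{-T}$. Then $\mathbb E\sigma^2=1/(1+2\theta)$. By symmetry and a change of variables,
$$
h(\sigma Z)=\log2+h(\log|Z|-T)+\mathbb E\log|\sigma Z|.
$$
Since $h(\log|Z|-T)\ge h(T)=\log(e\theta)$,
$$
h(\sigma Z)\ge\log\theta-\theta+\kappa+\tfrac12\log2\pi. \tag{5}
$$
Let $W$ be an independent standard normal, and let $H=(T,W)$.

*General models.* Take $F=\mu=W$ and $\theta=b-\frac12$. Then $\iota=T+W^2/2$, so $B=b$. The Gaussian entropy bound and (5) give
$$
R=h(\hat F)-h(\sigma Z)\le\tfrac12\log\Big(2\pi e\Big(1+\frac1{2b}\Big)\Big)-h(\sigma Z)\le b-\log\big(b-\tfrac12\big)-\kappa+\frac1{4b}.
$$

*Calibrated models.* Take $\theta=b$ and $\mu=\sqrt{1-\sigma^2}\,W$, and draw $F$ from $q(\cdot\mid H)$. Then $F\sim\mathcal N(0,1)$ and $B=b$. Given $\sigma$, the variables $S=(F+\hat F)/2$ and $\Delta=F-\hat F$ are independent centered normals with variances $1-\sigma^2/2$ and $2\sigma^2$. The change of variables has unit Jacobian, so
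$$
h(F,\hat F)\ge h(\Delta)+h(S\mid\sigma)\ge\tfrac12\log2+h(\sigma Z)+\tfrac12\log2\pi e-\tfrac12\mathbb E\sigma^2.
$$
By (5),
$$
R=\log2\pi e-h(F,\hat F)\le b-\log b-\kappa_{\rm cal}+\frac1{4b}.\qquad\square
$$

### B.3 Proof of Theorem 3

We first bound the contribution of rare events to $B$. Let $\omega(\alpha)=\alpha\log(e/\alpha)$. This function increases on $[0,1]$ and dominates the binary entropy.

**Lemma 4.** *In a scalar model, let $\mathcal E$ be an event of probability $\alpha$ determined by $(H,F)$. Then, for an absolute constant $C_0$,*
$$
\mathbb E\big[\mathbf 1_{\mathcal E}(\iota+z^2/9)\big]\le2R+C_0\,\omega(\alpha).
$$
*In particular, $B\le2R+C_0$.*

*Proof.* Assume $\alpha>0$. Conditioning on $\mathcal E$ gives a scalar model with density $p_{\mathcal E}\le p/\alpha$. Call its objective and retained information $B_{\mathcal E}$ and $R_{\mathcal E}$. Then
$$
\mathbb E[\iota\mid\mathcal E]\le B_{\mathcal E}+\log(1/\alpha),\qquad \alpha R_{\mathcal E}\le I(F;\hat F\mid\mathbf 1_{\mathcal E})\le R+\omega(\alpha).
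$$
Inequality (3) with $\epsilon=1/4$, together with $\ell(z)\ge z^2/3-2/3$, gives
$$
B_{\mathcal E}+\tfrac19\mathbb E[z^2\mid\mathcal E]\le\tfrac43R_{\mathcal E}+C.
$$
Multiply by $\alpha$ and combine the three bounds. $\square$

Below, the *$n$ cells* are consecutive intervals $A_1,\dots,A_n$ that partition $\mathbb R$, with $\Pr(F\in A_j)=1/n$. Under the product of the marginals, $F$ and $\hat F$ share a cell with probability exactly $1/n$.

**Lemma 5.** *There is an absolute $a\in(0,1)$ such that, for every integer $n\ge2$, every scalar model with $R\le n^{-4}$ has $B\le Cn^{-a}$.*

*Proof.* Let $A$ be the cell containing $F$, let $|A|\in(0,\infty]$ be its length, and let $Q=q(A\mid H)$. Pinsker's inequality gives $\mathbb EQ\le1/n+1/n^2$.

Put $M=\sqrt{(\log n)/2}$ and $\delta=n^{-1/4}$. Define
$$
\mathcal E_1=\{|z|>M\},\qquad \mathcal E_2=\{|z|\le M,\ |A|>\delta\sigma\}.
$$
Call their probabilities $\alpha_1,\alpha_2$, and let $\mathcal G$ be the remaining event.

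On $\mathcal E_2$, the cell contains an interval of length $\delta\sigma$ whose closure contains $F$. Hence $Q\ge\delta\varphi(M+1)\ge cn^{-3/4}$. Markov's inequality gives $\alpha_2\le Cn^{-1/4}$.

On $\mathcal G$, we have $q(F\mid H)\le e^{(M+1)\delta}q(y\mid H)$ for all $y\in A$. Average over $y$ and use $\log x\le x-1$ twice:
$$
\iota\le(M+1)\delta+(nQ-1)+\Big(\frac1{n|A|p(F)}-1\Big).
$$
Integrating cell by cell shows $\mathbb E[\mathbf 1_{\mathcal G}/(n|A|p(F))]\le1$. Thus
$$
\mathbb E[\mathbf 1_{\mathcal G}\iota]\le(M+1)\delta+1/n+2(\alpha_1+\alpha_2).
$$
Apply Lemma 4 to $\mathcal E_1$ and $\mathcal E_2$. With $C_1=C_0+2$,
$$
B\le(M+1)\delta+\frac1n+4R+C_1\omega(\alpha_2)+\Big[C_1\omega(\alpha_1)-\frac{M^2\alpha_1}9\Big].
$$
The maximum of the bracket over $\alpha_1$ is $C_1e^{-M^2/(9C_1)}=C_1n^{-1/(18C_1)}$. The other terms are $O(n^{-1/5})$. $\square$

**Lemma 6.** *There is an absolute $\eta_0>0$ such that, for $0<\eta\le\eta_0$, every calibrated scalar model with $R\le\eta^2$ has $B\le C\eta$.*

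*Proof.* Write $Q=q(\cdot\mid H)$ for the random measure and $P=\mathbb EQ$ for the law of $F$. An affine change of variables preserves $B$ and $R$, so we may assume $\Pr(F\le\pm1)=\Phi(\pm1)$. Let
$$
D=D_{\rm KL}(Q\Vert\mathcal N(0,1))=\tfrac12(\mu^2+\sigma^2-1)-\log\sigma.
$$

*Step 1: the bulk of $D$.* For a fixed Borel set $A$, calibration and Pinsker's inequality give
$$
\operatorname{Var}Q(A)=\Pr(F\in A,\hat F\in A)-P(A)^2\le\eta.
$$
The map $(\mu,\sigma)\mapsto(Q(-\infty,-1],Q(-\infty,1])$ is a diffeomorphism onto $\{0<x<y<1\}$. In these coordinates $D$ is smooth and has minimum $0$ at $(\Phi(-1),\Phi(1))$. So $\min\{D,1\}$ is at most $C$ times the squared distance to that point, which is the mean of the coordinates. It follows that
$$
\mathbb E\min\{D,1\}\le C\eta,\qquad D_{\rm TV}(P,\mathcal N(0,1))\le\mathbb E\min\{\sqrt D,1\}\le C\sqrt\eta. \tag{6}
$$

*Step 2: the tail of $D$.* For any two densities, $\int(\sqrt f-\sqrt g)^2\le D_{\rm KL}(f\Vert g)$. Hence $F$ and $\hat F$ share one of the $n$ cells with probability at most $(n^{-1/2}+\eta)^2$. Equivalently,
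$$
\mathbb E\sum_j\big(Q(A_j)-1/n\big)^2\le2\eta n^{-1/2}+\eta^2. \tag{7}
$$

If $D>t$, then $\sigma<e^{-t/2}$ or $\mu^2+\sigma^2>t$. In the first case take $J=[\mu-\sigma,\mu+\sigma]$. Otherwise take $J=[\mu+\sigma,\infty)$ if $\mu\ge0$, and $J=(-\infty,\mu-\sigma]$ if $\mu<0$. In each case $Q(J)\ge0.15$, while $J$ has standard normal measure at most $e^{-t/2}$. By (6),
$$
P(J)\le s:=e^{-t/2}+C\sqrt\eta.
$$
Take $n=\lfloor1/s\rfloor$. Choose absolute constants $t_0\ge1$ and $\eta_0\le e^{-t_0}$ so that $n\ge40$ whenever $t\ge t_0$ and $\eta\le\eta_0$.

Since $p>0$ everywhere and $P(J)\le1/n$, the interval $J$ meets at most two cells in positive length. One of them has $Q(A_j)\ge0.075\ge1/n+0.05$. Markov's inequality and (7) give
$$
\Pr(D>t)\le C\eta\,(e^{-t/4}+\eta^{1/4})\qquad(t\ge t_0). \tag{8}
$$

*Step 3: truncation.* Let $L=\log(1/\eta)$ and $\mathcal E=\{D>L\}$. By (8), $\alpha=\Pr(\mathcal E)\le C\eta^{5/4}$. Lemma 4 then gives $\mathbb E[\mathbf 1_{\mathcal E}\iota]\le C\eta$.

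On the complement, write $\iota=\log(q/\varphi)+\log(\varphi/p)$ and bound the second term by $\varphi/p-1$. By (6) and (8),
$$
\mathbb E[\mathbf 1_{\mathcal E^c}\iota]\le\mathbb E[\mathbf 1_{\mathcal E^c}D]+\alpha\le\int_0^L\Pr(D>t)\,dt+\alpha\le C\eta.\qquad\square
$$

**Lower bounds.** Combine Lemma 5 or Lemma 6 with $B\le2R+C_0$. Every scalar model then satisfies $B\le C\max\{R,R^{1/k}\}$, with $k=4/a$ in general and $k=2$ under calibration. Hence $R\ge c\min\{B,B^k\}$ when $B>0$.

The function $g(x)=c\int_0^{x_+}\min\{1,t^{k-1}\}\,dt$ is convex. For $x>0$ it lies between $(c/k)\min\{x,x^k\}$ and $c\min\{x,x^k\}$. Lemma 1 gives both lower bounds.

**Upper bound.** Take independent calibrated coordinates with $\sigma=e^{-b}$ and $\mu\sim\mathcal N(0,1-\sigma^2)$. Each pair $(F_i,\hat F_i)$ is Gaussian with correlation $1-\sigma^2$, so
$$
R/d=b-\tfrac12\log(2-e^{-2b}).
$$
This is at most $b$. It vanishes at $b=0$ and has derivative at most $4b$, so it is also at most $2b^2$. $\square$

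### B.4 Proof of Theorem 4

Write $X_0=F$ and $X_j=\hat F^j$. Given $H$, these vectors are independent and identically distributed.

**Part (a).** Let $H=(U,W)$, where $U$ is uniform on the unit sphere and $W$ is an independent standard normal. With $\delta=e^{-B}$, set
$$
\mu=\sqrt{1-\delta^2}\,WU,\qquad \Sigma=I_d-(1-\delta^2)UU^\top.
$$
Then $F\sim\mathcal N(0,I_d)$ and $I(H;F)=-\frac12\log\det\Sigma=B$.

The information $I(X_0;X_{1:m})$ is at most the relative entropy of $X_{0:m}$ with respect to $m+1$ independent standard normal vectors. The model is obtained from the case $\delta=0$ by applying $x\mapsto\sqrt{1-\delta^2}\,x+\delta Z$ independently to each vector. This channel preserves the standard normal law. By data processing, it suffices to bound the relative entropy at $\delta=0$.

Apply an orthogonal transformation to the sample index, with constant first row. Given $U$, the resulting vectors are independent, with
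$$
Y_0\sim\mathcal N(0,I_d+mUU^\top),\qquad Y_1,\dots,Y_m\sim\mathcal N(0,I_d-UU^\top).
$$
Use the chain rule in the order $Y_1,\dots,Y_m,Y_0$. Given $Y_{1:j}$, rotation invariance makes $U$ uniform on the unit sphere of their orthogonal complement $\mathcal V_j$, which has dimension $d-j$.

The component of the next vector in $\mathcal V_j^\perp$ is standard normal and independent of its component in $\mathcal V_j$. The latter is rotation invariant. So the conditional relative entropy is that of its squared norm with respect to $\chi^2_{d-j}$. This squared norm has the following law:

- For $Y_{j+1}$ with $j<m$, it is $\chi^2_{d-j-1}$.
- For $Y_0$, it is noncentral $\chi^2_{d-m}$ with noncentrality $mG^2$, where $G$ is standard normal. Equivalently, it is $\chi^2_{d-m+2N}$ with $N\mid G\sim\operatorname{Poisson}(mG^2/2)$, and $\mathbb EN^2=m/2+3m^2/4$.

The divergence $D_{\rm KL}(\chi^2_r\Vert\chi^2_s)$ is a Bregman divergence of $\log\Gamma$ between $r/2$ and $s/2$. Since $\psi'(x)\le1/x+1/x^2\le3/x$ for $x\ge1/2$,
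$$
D_{\rm KL}(\chi^2_r\Vert\chi^2_s)\le\frac{3(r-s)^2}{4\min\{r,s\}}\qquad(r,s\ge1).
$$
Use convexity of relative entropy for the Poisson mixture. The total is at most
$$
\frac{3m}{4(d-m)}+\frac{3\,\mathbb EN^2}{d-m}=\frac{9m(m+1)}{4(d-m)}.
$$

**Part (b).** Let $V_j$ be $(d-1)!$ times the $(d-1)$-dimensional volume of the simplex with vertices $\{X_i:0\le i\le d,\ i\ne j\}$. Let $\nu$ be a unit normal to the hyperplane through $X_1,\dots,X_d$, chosen as a measurable function of these points. Given $X_{1:d}$, define coordinates $(a,t)$ by
$$
x=X_d+\sum_{j=1}^{d-1}a_j(X_j-X_d)+\frac t{V_0}\nu.
$$
This change of variables has unit Jacobian. With $w(s)=e^{-|s|/(1+B)}/(2(1+B))$, the function
$$
r(x\mid X_{1:d})=\frac{w\big(\log(|t|\,p(X_1))\big)}{2|t|}\prod_{j=1}^{d-1}\frac1{2(1+|a_j|)^2}
$$
is therefore a conditional density.

Evaluate $(a,t)$ at $x=X_0$, and put $\xi_i=-\log(|t|\,p(X_i))$. The Barber–Agakov bound $I(X_0;X_{1:d})\ge\mathbb E\log[r(X_0\mid X_{1:d})/p(X_0)]$ gives
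$$
I(X_0;X_{1:d})\ge\mathbb E\xi_0-\log(1+B)-\frac{\mathbb E|\xi_1|}{1+B}-2\sum_j\mathbb E\log(1+|a_j|)-(d+1)\log2. \tag{9}
$$

*The normal coordinate.* Let $z_i=\Sigma^{-1/2}(X_i-\mu)$ and $\Delta=\det(z_0-z_d,\dots,z_{d-1}-z_d)$. Then $|t|=\sqrt{\det\Sigma}\,|\Delta|$, so
$$
\xi_i=\log\frac{q(X_i\mid H)}{p(X_i)}+\frac d2\log2\pi+\frac{\|z_i\|^2}2-\log|\Delta|.
$$
The first term has mean $B$. Its negative part has mean at most $\mathbb E[p(X_i)/q(X_i\mid H)]=1$. The remaining terms have a law depending only on $d$. They are integrable, because $|\Delta|$ is distributed as a constant times a product of chi variables. Hence $\mathbb E\xi_0\ge B-C_d$ and $\mathbb E|\xi_1|\le B+C_d$.

*The tangential coordinates.* Orthogonal projection does not increase volume, so Cramer's rule gives $|a_j|\le V_j/V_0$. Given $H$, the variables $V_j^2$ have a common mean $\bar V\in(0,\infty)$. Each is a polynomial of degree $2(d-1)$ in Gaussian variables.

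The inequality of Carbery and Wright (2001) states that a nonzero polynomial $f$ of degree at most $n$ in Gaussian variables satisfies
$$
\Pr\big(|f|\le s\,\mathbb E|f|\big)\le Cns^{1/n}\qquad(s>0).
$$
Applying it conditionally on $H$ and integrating gives $\mathbb E\log_+(\bar V/V_0^2)\le C_d$. Also $\mathbb E\log_+(V_j^2/\bar V)\le1$. Thus $\mathbb E\log(1+|a_j|)\le C_d$.

Substituting these bounds into (9) proves (b). $\square$
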